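# PVR: Posterior Variance Rounding and the Exact Balance–Robustness Frontier in Randomized Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomized experiment should balance the observed covariates and remain accurate when they are uninformative. For a random assignment $z\in\{\pm1\}^n$ and covariate vectors of norm at most one, the two goals are measured by $B=\|\mathrm{Cov}(X^\top z)\|$ and $\rho=\|\mathrm{Cov}(z)\|$. The best known guarantee is $B\le\rho/(\rho-1)$, given by the Gram–Schmidt Walk design (Harshaw et al. 2024). We determine the optimal worst-case trade-off exactly: it is $B=\rho^2/(4(\rho-1))$ for $1<\rho\le2$, and $B=1$ for $\rho\ge2$. In particular, the best possible balance costs only a factor of two in robustness. Our design, PVR, rounds a fractional assignment and charges each step to the decrease of an integrated posterior variance. It approaches the frontier in polynomial time. Its limiting covariance bound dominates that of the Gram–Schmidt Walk for every covariate matrix.

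## 1 Introduction

Randomized experiments estimate a treatment effect by comparing two groups of subjects. Independent coin flips minimize the worst-case error of the standard estimator, but they can leave the groups far apart in their covariates. Dependent assignments reduce this imbalance and increase the worst-case error. The conflict has been studied since Efron (1971).

Harshaw et al. (2024) made it quantitative. Their Gram–Schmidt Walk (GSW) design has a parameter $\phi\in(0,1)$ and guarantees
$$\|\mathrm{Cov}(z)\|\le \frac1\phi,\qquad \|\mathrm{Cov}(X^\top z)\|\le\frac1{1-\phi}.$$
They asked whether another design offers more balance at the same robustness, and showed that the guarantee is almost tight when $\phi$ is not near zero. To our knowledge, the frontier itself has remained undetermined. Even its shape is unclear from these results, since the robustness bound diverges as the imbalance bound approaches its optimal value of one.

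Our approach has a parallel in active learning. Cha and Lee (2025) express the error of a causal experiment through the integrated posterior variance of a Gaussian process. This quantity needs no outcomes, changes by an explicit rank-one formula (the Cohn criterion), and enters their bound on the imbalance between groups. Our budget for rounding has the same form. The integrated posterior variance of an auxiliary Gaussian vector pays for the subjects who are still unassigned.

This leads to three results.

- We determine the worst-case balance–robustness frontier exactly. For $1<\rho\le2$, it improves the GSW imbalance guarantee by the factor $4/\rho$.
- We prove a matrix bound on $\mathrm{Cov}(z)$ that dominates the GSW ridge bound on every instance. We also show that it is essentially the best bound of its form.
- We show that a sharper analysis of GSW cannot close the gap. With a fixed parameter, GSW misses the frontier by a factor tending to four as $\rho\to1$.

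Section 2 reviews earlier work and Section 3 states the problem. Section 4 presents the design and its guarantees, and Section 5 works through examples. Sections 6 and 7 give limitations and conclusions. All proofs are in Appendix A.

## 2 Related Works

The closest work is Harshaw et al. (2024), which builds on the walk of Bansal et al. (2019). The frontier question appears in Section 9 of its August 2021 arXiv version. Chatterjee, Dey, and Goswami (2023) found the limiting variance of the estimator under GSW, assuming regular covariates and outcomes. Recent designs for interference (Thiyageswaran et al. 2026) and for nonparametric outcome models (Cytrynbaum 2026) continue to use the GSW guarantee. Our results hold in finite samples without regularity conditions.

Rao and Zhang (2025) improved on GSW for unequal assignment probabilities and proved that instance-optimal design is NP-hard. Their bound does not improve the worst-case guarantee for equal probabilities. Like them, we reduce the design problem to a sequence of quadratic problems. We do so with the approachability argument of Blackwell (1956). The new part is a sharp solution of the quadratic problem.

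Cohn (1994) proposed selecting observations by their effect on the integrated variance, and Cha and Lee (2025) adapted this rule to treatment assignment. They estimate conditional effects under one Gaussian prior and do not consider robustness to arbitrary outcomes.

We also draw on convex geometry. Ball and Prodromou (2009) proved that every central section of $[-1,1]^n$ supports a probability measure whose second moment dominates the identity on that subspace. The existence statement in our Lemma A.1 follows from their theorem. We include a constructive proof because the algorithm needs one.

## 3 Problem Formulation

There are $n$ subjects. Subject $i$ has fixed potential outcomes $y_i^1,y_i^0\in\mathbb R$ and a covariate vector, which is row $i$ of $X\in\mathbb R^{n\times d}$. After rescaling, **every row of $X$ has Euclidean norm at most one**. Write $K=XX^\top$. Since $d$ is arbitrary, $K$ can be any kernel matrix with diagonal at most one.

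A *design* is a distribution of $z\in\{\pm1\}^n$ with $\mathbb E z=0$. Subject $i$ is treated if $z_i=1$. Write $\Sigma=\mathbb E zz^\top$. The Horvitz–Thompson estimator of $\tau=\frac1n\sum_i(y_i^1-y_i^0)$ is $\hat\tau=\frac2n\sum_i z_iy_i^{\rm obs}$. With $\mu=(y^1+y^0)/2$ we have $\hat\tau-\tau=\frac2n\mu^\top z$, so
$$\mathbb E(\hat\tau-\tau)^2=\frac4{n^2}\,\mu^\top\Sigma\mu .$$

Let $\|\cdot\|$ denote the operator norm for matrices and the Euclidean norm for vectors. The *robustness* $\|\Sigma\|$ controls the error for arbitrary $\mu$. The *imbalance* $\|X^\top\Sigma X\|$ controls the error when $\mu$ is linear in the covariates. Smaller values are better for both.

**Definition 3.1.** A pair of real numbers $(\rho,B)$ is *achievable* if, for all $n$, $d$ and $X$, some design satisfies $\|\Sigma\|\le\rho$ and $\|X^\top\Sigma X\|\le B$.

Our problem is to find all achievable pairs. The benchmark is the theorem of Harshaw et al. (2024): if the largest row norm is one, GSW with parameter $\phi\in(0,1)$ satisfies
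$$\Sigma\preceq\big(\phi I+(1-\phi)K\big)^{-1}. \tag{1}$$
Hence $(\rho,\rho/(\rho-1))$ is achievable for every $\rho>1$. We use (1) only for comparison.

Functions of a symmetric matrix $A$ act on its eigenvalues. We write $A=A_+-A_-$ for the decomposition into positive and negative parts, and $A_U$ for the principal submatrix on $U\subseteq[n]$.

## 4 Proposed Method

### 4.1 PVR: Posterior Variance Rounding

For $h\in(0,1]$, define
$$s_h(\lambda)=\begin{cases}1+h-h\lambda,&0\le\lambda\le1/h,\\[2pt] 1/\lambda,&\lambda\ge1/h.\end{cases}$$

**Theorem 4.1.** *For every $X$ and $h\in(0,1]$, there is a design with*
$$\Sigma\preceq s_h(K).$$
*Algorithm 1 with $T$ rounds samples from a design with $\Sigma\preceq s_h(K)+\frac{n+2}{\sqrt T}I$.*

The proof is in Appendix A.1. It reduces the theorem to a Bayesian problem. If $\mu$ has a prior with second moment $M$, the risk of a fixed assignment $z$ is proportional to $z^\top Mz$. It suffices to find one good assignment for each prior.

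**Proposition 4.2.** *For every $M\succeq0$, steps (b)–(e) of Algorithm 1 return $z\in\{\pm1\}^n$ with*
$$z^\top Mz\le\operatorname{tr}\big(M\,s_h(K)\big).$$

The proof is in Appendix A.2. The algorithm uses three ingredients.

**Splitting the target.** Put
$$Q=(I-hK)_+,\qquad N=(K-h^{-1}I)_+,\qquad C=(h^{-1}I+N)^{-1},$$
$$w_i=1-N_{ii},\qquad G=\operatorname{diag}(w)+N .$$
Then $s_h(K)=Q+C$. Lemma A.3 shows that $w_i>0$, so $G$ is positive definite with unit diagonal.

**Moving in the cube.** For $x\in[-1,1]^n$, let $U(x)=\{i:|x_i|<1\}$ be the set of *free* coordinates. The others are *frozen*. If $u\ne0$ is supported on $U(x)$, the line $x+\mathbb Ru$ meets the cube in a segment with $x$ in its relative interior. Let $\mathrm{Move}(x,u,F)$ be an endpoint at which $F$ is smaller, with ties broken arbitrarily.

A move leaves frozen coordinates unchanged and freezes at least one more. If $F$ is concave along the line, the move does not increase $F$.

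**Integrated posterior variance.** Let $g\sim\mathcal N(0,G^{-1})$. After the coordinates outside $U$ are observed, the posterior covariance of $g$ is $(G_U)^{-1}$ padded with zeros. Call this matrix $\Gamma_U$, with $\Gamma_\emptyset=0$. For a symmetric matrix $A$, define
$$V(U)=\operatorname{tr}(A\Gamma_U).$$
When $A_U\succeq0$, this is a sum of posterior variances of linear functionals of $g$. Observing one more coordinate $p\in U$ gives the usual update $\Gamma_{U\setminus p}=\Gamma_U-\gamma\gamma^\top/\gamma_p$, where $\gamma=\Gamma_Ue_p$. Therefore
$$\Delta(U,p):=V(U)-V(U\setminus p)=\frac{\gamma^\top A\gamma}{\gamma_p}. \tag{2}$$
This is the noiseless form of the Cohn criterion in Proposition 4.2 of Cha and Lee (2025). Our potential adds the remaining variance to the current cost:
$$\Psi_{U,p}(y)=y^\top Ay+(1-y_p^2)\,V(U)+y_p^2\,V(U\setminus p). \tag{3}$$

> **Algorithm 1: PVR**
>
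> **Input:** covariates $X$, parameter $h\in(0,1]$, number of rounds $T$
> **Output:** an assignment $z$
>
> 1. Compute $Q,N,C,w,G$ and set $D_0=0$.
> 2. For $t=1,\dots,T$:
>    - (a) Set $M=(D_{t-1})_+$.
>    - (b) Let $R$ be diagonal with $R_{ii}=(CMC)_{ii}/(h^2w_i)$. Set $A=M-R$.
>    - (c) Use Lemma A.1 to find $x\in[-1,1]^n$ with $x^\top Ax\le-\operatorname{tr}A_-$.
>    - (d) While some $u$ supported on $U(x)$ has $u^\top Au<0$, set $x\leftarrow\mathrm{Move}(x,u,\,y\mapsto y^\top Ay)$.
>    - (e) While $U=U(x)$ is nonempty, choose a pivot $p\in U$, keeping the previous pivot if it is still free. Set $x\leftarrow\mathrm{Move}(x,\Gamma_Ue_p,\Psi_{U,p})$.
>    - (f) Set $z^{(t)}=x$ and $D_t=D_{t-1}+z^{(t)}z^{(t)\top}-s_h(K)$.
> 3. Return $\pm z^{(t)}$, with the index $t\in[T]$ and the sign independent and uniform.

Each round makes at most $n$ moves, because the free set only shrinks. We count real arithmetic operations and charge $O(n^3)$ for a symmetric eigendecomposition. Given $K$, a round then costs $O(n^4)$. Additive accuracy $\varepsilon$ in Theorem 4.1 takes $\lceil(n+2)^2/\varepsilon^2\rceil$ rounds.

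### 4.2 Theoretical Analysis

#### The Exact Frontier

Theorem 4.1 gives robustness at most $1+h$ and imbalance at most $\max_\lambda\lambda s_h(\lambda)$. No better pair can be guaranteed.

**Theorem 4.3.** *The pair $(\rho,B)$ is achievable if and only if $\rho>1$ and $B\ge B^*(\rho)$, where*
$$B^*(\rho)=\begin{cases}\dfrac{\rho^2}{4(\rho-1)},&1<\rho\le2,\\[8pt]1,&\rho\ge2.\end{cases}$$

The proof is in Appendix A.3. Necessity is an elementary consequence of $\operatorname{tr}\Sigma=n$, which Harshaw et al. (2024) identified as the source of the trade-off. The main content is sufficiency. In the worst case, this trace constraint is the only obstruction, even though the assignments must be signs.

#### Comparison with the Gram–Schmidt Walk

The improvement over (1) holds for every instance and every outcome vector.

**Corollary 4.4.** *Let $\phi\in(0,1)$ and $h=1-\phi$. Then $s_h(\lambda)\le1/(\phi+(1-\phi)\lambda)$ for all $\lambda\ge0$, with equality only at $\lambda=1$. Hence a design with $\Sigma\preceq s_h(K)$ satisfies, for all potential outcomes,*
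$$\frac{n^2}4\,\mathbb E(\hat\tau-\tau)^2\le\mu^\top s_h(K)\mu\le\min_{\beta\in\mathbb R^d}\left\{\frac{\|\mu-X\beta\|^2}{\phi}+\frac{\|\beta\|^2}{1-\phi}\right\}.$$

One might suspect that GSW already attains the frontier and that (1) is merely loose. The next result rules this out.

**Proposition 4.5.** *Fix $\phi\in(0,1)$ and any rule for choosing new pivots. Suppose GSW has robustness at most $\rho<2$ and imbalance at most $B$ on every $X$. Then $B\ge(2-\rho)/(\rho-1)$.*

Both statements are proved in Appendix A.4. The lower bound in Proposition 4.5 is $4(2-\rho)/\rho^2$ times $B^*(\rho)$. This ratio exceeds one for $\rho<2\sqrt3-2$ and tends to four as $\rho\to1$.

#### Optimality of the Whole Profile

Theorem 4.3 concerns two norms. We can also ask which functions could replace $s_h$ in Theorem 4.1.

**Theorem 4.6.** *Let $s:[0,\infty)\to\mathbb R$ satisfy $s(0)\le2$. Suppose every $X$ admits a design with $\Sigma\preceq s(K)$. Then:*

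1. *There is $h\in[0,1]$ such that $s(\lambda)\ge1+h-h\lambda$ for all $\lambda\ge0$.*
2. *We have $s(\lambda)\ge1/\lambda$ at every odd positive integer, and $s(\lambda)\ge1/(\lambda+2)$ for all $\lambda>0$.*

The proof is in Appendix A.5. If $h=0$, then $s$ promises nothing beyond independent assignment. Otherwise $s\ge s_h$ on $[0,1/h]$ and at every odd integer. At the remaining points, $s$ is at least $\frac{\lambda}{\lambda+2}s_h$.

## 5 Examples

The values in this section are exact evaluations of the formulas above.

### 5.1 Imbalance at a Given Robustness

| Robustness $\rho$ | 1.1 | 1.25 | 4/3 | 1.5 | 2 |
|---|---|---|---|---|---|
| GSW guarantee $\rho/(\rho-1)$ | 11 | 5 | 4 | 3 | 2 |
| Frontier $B^*(\rho)$ | 3.025 | 1.5625 | 4/3 | 1.125 | 1 |

### 5.2 Two Identical Subjects

Let $X=(1,1)^\top$ and $r=-\mathbb Ez_1z_2$. The robustness is $1+|r|$ and the imbalance is $2(1-r)$, so the larger of the two is at least $4/3$. Theorem 4.3 shows that $(4/3,4/3)$ is achievable. By this criterion, no covariate matrix of any size is harder than two identical subjects.

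### 5.3 Well-Conditioned Covariates

Suppose $K\neq0$ and all its nonzero eigenvalues are at least $L\ge1$. For whitened covariates with unit rows, $L=n/d$. Taking $h=1/L$ gives imbalance at most $1$ and robustness at most $1+1/L$. To guarantee the same robustness, GSW uses $\phi=L/(L+1)$. The imbalance bound obtained from (1) is then at least $(L+1)/2$.

## 6 Discussion & Limitation

Our results concern covariance, and therefore mean squared error. GSW also has subgaussian tails, which give finite-sample confidence intervals. We prove no such tail bound for PVR. Whether the frontier can be attained with subgaussian tails is left open.

An exactly optimal design exists by a limiting argument, while Algorithm 1 reaches it only up to a chosen accuracy. The running time is polynomial in $n$ and $1/\varepsilon$, but it is much larger than that of GSW.

Finally, we treat two arms with equal assignment probabilities and with all covariates known in advance. The frontier is a worst case over $n$, $d$ and $X$. A particular covariate matrix may admit a better trade-off.

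## 7 Conclusion

We determined the worst-case balance–robustness frontier of randomized experiments. The matching designs come from rounding with an integrated posterior variance as the budget. Their covariance bound improves on the Gram–Schmidt Walk guarantee for every covariate matrix, and it shows that optimal worst-case balance is compatible with robustness two.

## A Proofs

### A.1 Proof of Theorem 4.1

We use Proposition 4.2, which is proved independently in Appendix A.2. Write $S=s_h(K)$ and $Y_t=z^{(t)}z^{(t)\top}-S$. Since $0\preceq S\preceq2I$,
$$\|Y_t\|_F^2=n^2-2z^{(t)\top}Sz^{(t)}+\|S\|_F^2\le n^2+4n\le(n+2)^2 .$$
Proposition 4.2 with $M=(D_{t-1})_+$ gives $\operatorname{tr}(MY_t)\le0$.

For a symmetric matrix $D$, the number $\|D_+\|_F$ is the Frobenius distance from $D$ to the negative semidefinite cone. This cone contains $-(D_{t-1})_-$. Hence
$$\|(D_t)_+\|_F^2\le\|D_t+(D_{t-1})_-\|_F^2=\|M+Y_t\|_F^2\le\|(D_{t-1})_+\|_F^2+(n+2)^2 .$$
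By induction, $\|(D_T)_+\|_F\le(n+2)\sqrt T$. The random sign gives the output mean zero, and its covariance is
$$\Sigma=S+\frac{D_T}{T}\preceq S+\frac{n+2}{\sqrt T}I .$$

The designs on $\{\pm1\}^n$ form a compact set, on which $\Sigma$ is continuous. A subsequential limit as $T\to\infty$ therefore satisfies $\Sigma\preceq S$. ∎

### A.2 Proof of Proposition 4.2

The proof rests on three lemmas. The first supplies the starting point and is a constructive form of the inequality of Ball and Prodromou (2009).

**Lemma A.1.** *For every symmetric $A$, at most $n$ moves from the origin produce $x\in[-1,1]^n$ with $x^\top Ax\le-\operatorname{tr}A_-$.*

*Proof.* Let $-a_1,\dots,-a_r$ be the negative eigenvalues of $A$, with $a_1\ge\dots\ge a_r>0$, and put $a_{r+1}=0$. If $r=0$, take $x=0$. Otherwise choose corresponding orthonormal eigenvectors. Let $E_k$ be the span of the first $k$ of them, and let $P_k$ be the orthogonal projection onto $E_k$. The functions
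$$F_k(x)=\sum_{j=1}^k(a_j-a_{j+1})\|P_jx\|^2$$
are convex, and $F_r(x)=-x^\top Ax$ for $x\in E_r$.

We construct points $x^{(k)}\in E_k\cap[-1,1]^n$ that have at least $k$ frozen coordinates and satisfy
$$F_k(x^{(k)})\ge\sum_{j=1}^k(a_j-a_{j+1})\,j. \tag{4}$$
Start with $x^{(0)}=0$. If $x^{(k-1)}$ already has at least $k$ frozen coordinates, set $x^{(k)}=x^{(k-1)}$. Otherwise it has exactly $k-1$, so some nonzero $u\in E_k$ vanishes on all of them. In that case set $x^{(k)}=\mathrm{Move}(x^{(k-1)},u,-F_{k-1})$.

In both cases $F_{k-1}$ does not decrease, and $x^{(k)}\in E_k$ has at least $k$ frozen coordinates. Thus $\|P_kx^{(k)}\|^2=\|x^{(k)}\|^2\ge k$, which proves (4) by induction. For $k=r$, the right side of (4) equals $\sum_ja_j=\operatorname{tr}A_-$. ∎

The second lemma shows that the integrated posterior variance pays for completing the assignment. It is a deterministic counterpart of the GSW covariance bound, and it uses the direction and pivot rule of Bansal et al. (2019).

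**Lemma A.2.** *Let $G\succ0$ have unit diagonal, let $A$ be symmetric, and let $x\in[-1,1]^n$ satisfy $A_{U(x)}\succeq0$. Then step (e), started at $x$, ends at $z\in\{\pm1\}^n$ with*
$$z^\top Az\le x^\top Ax+V(U(x)).$$

*Proof.* The claim is trivial if $U(x)$ is empty. Let $p\in U\subseteq U(x)$ and $\gamma=\Gamma_Ue_p$. The vector $\gamma$ is supported on $U$, so (2) gives $\Delta(U,p)\ge0$. Therefore $V$ is nondecreasing on subsets of $U(x)$, and
$$\Psi_{U,p}(y)=y^\top Ay+V(U)-y_p^2\,\Delta(U,p)\le y^\top Ay+V(U). \tag{5}$$

Conditioning cannot increase a Gaussian variance, so
$$\gamma_p=(\Gamma_U)_{pp}\ge(\Gamma_{\{p\}})_{pp}=1/G_{pp}=1. \tag{6}$$
By (2) and (5), the coefficient of $t^2$ in $\Psi_{U,p}(y+t\gamma)$ is
$$\gamma^\top A\gamma-\gamma_p^2\,\Delta(U,p)=\gamma_p(1-\gamma_p)\,\Delta(U,p)\le0 .$$
So a move in step (e) does not increase $\Psi_{U,p}$.

It remains to check that updating $U$ and $p$ does not increase the potential. Let $y'$ be the new point and $U'\subsetneq U$ its free set.

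- If $p\in U'$, the pivot is kept. Formula (3) and the monotonicity of $V$ give $\Psi_{U',p}(y')\le\Psi_{U,p}(y')$.
- If $p\notin U'$, then $|y'_p|=1$ and $U'\subseteq U\setminus p$. Hence
$$\Psi_{U,p}(y')=y'^\top Ay'+V(U\setminus p)\ge y'^\top Ay'+V(U').$$
By (5), the right side is at least $\Psi_{U',p'}(y')$ for any new pivot $p'\in U'$. If $U'$ is empty, the right side equals $z^\top Az$.

The initial potential is at most $x^\top Ax+V(U(x))$ by (5), which proves the lemma. ∎

The third lemma explains the choice of $R$. Subtracting $R$ changes the cost of all sign vectors by the same amount. It also makes the budget $V(U)$ small for every $U$ at once, so we need no control over which coordinates remain free.

**Lemma A.3.** *Let $Q,N,C,w,G$ be as in Section 4.1. Let $M\succeq0$, and let $R$ and $A$ be as in step (b). Then:*

1. *$0\preceq Q\preceq I$ and $Q+C=s_h(K)$.*
2. *$w_i>0$ and $1-Q_{ii}\le hw_i$ for every $i$.*
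3. *$V(U)\le\operatorname{tr}(MCNC)$ for every $U\subseteq[n]$.*

*Proof.* On an eigenvector of $K$ with eigenvalue $\lambda$, the matrices $Q,N,C$ act as
$$(1-h\lambda,\ 0,\ h)\ \text{ if }\lambda\le1/h,\qquad(0,\ \lambda-1/h,\ 1/\lambda)\ \text{ if }\lambda\ge1/h .$$
This proves part 1. It also shows that $I-Q=h(K-N)$, and that $I-Q$ and $K$ have the same kernel. Since $K_{ii}\le1$,
$$0\le1-Q_{ii}=h(K_{ii}-N_{ii})\le hw_i .$$
If $w_i=0$, then $(I-Q)_{ii}=0$, and so $(I-Q)e_i=0$ because $I-Q\succeq0$. Then $Ke_i=0$ and $N_{ii}=0$, which gives $w_i=1$, a contradiction. This proves part 2.

For part 3, fix $m\in\mathbb R^n$ and put $v=Cm$, so that $m=v/h+Nv$. For every $u$ supported on $U$,
$$\begin{aligned}2u^\top m-u^\top Gu&=\sum_{i\in U}\Big(\frac{2u_iv_i}h-w_iu_i^2\Big)+\big(2u^\top Nv-u^\top Nu\big)\\&\le\sum_{i\in U}\frac{v_i^2}{h^2w_i}+v^\top Nv,\end{aligned}$$
where we completed squares and used $N\succeq0$. The maximum of the left side over such $u$ is $m^\top\Gamma_Um$. Write $M=\sum_km_km_k^\top$ and sum over $k$ to obtain
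$$\operatorname{tr}(M\Gamma_U)\le\sum_{i\in U}R_{ii}+\operatorname{tr}(MCNC).$$
Inequality (6) does not involve $A$, so $(\Gamma_U)_{ii}\ge1$ for all $i\in U$. Since $R_{ii}\ge0$, we have $\operatorname{tr}(R\Gamma_U)\ge\sum_{i\in U}R_{ii}$. Subtracting proves part 3. ∎

*Proof of Proposition 4.2.* Because $0\preceq Q\preceq I$,
$$\operatorname{tr}(AQ)=\operatorname{tr}(A_+Q)-\operatorname{tr}(A_-Q)\ge-\operatorname{tr}A_-.$$
So after step (c), Lemma A.1 gives $x^\top Ax\le\operatorname{tr}(AQ)$.

Each move in step (d) follows a line on which $y^\top Ay$ is concave, so this inequality is preserved. Each move also freezes a coordinate, so step (d) terminates. At that point $A_{U(x)}\succeq0$. Lemma A.2 and part 3 of Lemma A.3 now give
$$z^\top Az\le\operatorname{tr}(AQ)+\operatorname{tr}(MCNC).$$

Since $z$ is a sign vector, $z^\top Rz=\operatorname{tr}R$. Using $A=M-R$ and part 2 of Lemma A.3,
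$$\begin{aligned}z^\top Mz&\le\operatorname{tr}(MQ)+\sum_iR_{ii}(1-Q_{ii})+\operatorname{tr}(MCNC)\\&\le\operatorname{tr}(MQ)+h^{-1}\operatorname{tr}(CMC)+\operatorname{tr}(MCNC)\\&=\operatorname{tr}(MQ)+\operatorname{tr}\big(MC(h^{-1}I+N)C\big)\\&=\operatorname{tr}\big(M(Q+C)\big)=\operatorname{tr}\big(Ms_h(K)\big).\qquad∎\end{aligned}$$

### A.3 Proof of Theorem 4.3

*Sufficiency.* Let $\rho>1$ and take $h=\min(\rho-1,1)$ in Theorem 4.1. Then $\|\Sigma\|\le1+h\le\rho$. Also $X^\top\Sigma X\preceq X^\top s_h(K)X$. The nonzero eigenvalues of the last matrix are $\lambda s_h(\lambda)$, where $\lambda$ runs over the nonzero eigenvalues of $K$. For $\lambda\le1/h$,
$$\lambda s_h(\lambda)=\lambda(1+h-h\lambda)\le\frac{(1+h)^2}{4h}=B^*(\rho).$$
For $\lambda\ge1/h$, we have $\lambda s_h(\lambda)=1\le B^*(\rho)$.

*Necessity.* Let $(\rho,B)$ be achievable. A single subject with covariate $1$ shows that $\rho\ge1$ and $B\ge1$. This settles the case $\rho\ge2$.

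We use the following special case of the Schur–Horn theorem (Horn 1954): every real symmetric matrix is orthogonally similar to one with constant diagonal. Thus for $1\le d\le n$ and $\eta=d/n$, there is an orthogonal projection $P$ of rank $d$ with all diagonal entries equal to $\eta$. Write $P=\eta XX^\top$ with $X\in\mathbb R^{n\times d}$. The rows of $X$ have norm one. A design meeting $(\rho,B)$ on this instance satisfies
$$n=\operatorname{tr}\Sigma=\eta\operatorname{tr}(X^\top\Sigma X)+\operatorname{tr}\big((I-P)\Sigma\big)\le\eta dB+(n-d)\rho .$$
Dividing by $n$ gives
$$1\le\eta^2B+(1-\eta)\rho .$$
This holds for all rational $\eta\in(0,1]$, and by continuity for all $\eta\in(0,1]$.

If $\rho=1$, it gives $B\ge1/\eta$ for every $\eta$, which is impossible. If $1<\rho\le2$, take $\eta=2(\rho-1)/\rho$ to get
$$B\ge\frac{1-\rho+\eta\rho}{\eta^2}=\frac{\rho^2}{4(\rho-1)}.\qquad∎$$

### A.4 Proofs of Corollary 4.4 and Proposition 4.5

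*Proof of Corollary 4.4.* Put $v=h(\lambda-1)$, so that $\phi+(1-\phi)\lambda=1+v>0$. If $\lambda\le1/h$, then $s_h(\lambda)=1-v\le1/(1+v)$, with equality only when $v=0$. If $\lambda\ge1/h>1$, then $\lambda>1+v$, so $s_h(\lambda)<1/(1+v)$. Finally, the minimum in the statement equals $\mu^\top(\phi I+(1-\phi)K)^{-1}\mu$ by the ridge regression formula. ∎

*Proof of Proposition 4.5.* We recall GSW for covariates whose largest row norm is one. It uses the matrix $H=\phi I+(1-\phi)K$, starts at the origin, and keeps each pivot $p$ until it freezes. Its direction $u$ minimizes $u^\top Hu$ among vectors supported on the free set with $u_p=1$. It moves to a random endpoint of the feasible segment, with mean displacement zero.

*Robustness.* Take $X=(1,1)^\top$. Up to relabeling, the first step goes to $\pm(1,-(1-\phi))$. The second coordinate is then rounded without bias. Hence $\mathbb Ez_1z_2=-(1-\phi)$ and $\|\Sigma\|=2-\phi$. It follows that $\rho>1$ and $\phi\ge2-\rho$.

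*Imbalance.* Take $n$ subjects with covariate $(\varepsilon,0)$ and one more with covariate $(0,1)$. Set $\kappa=n^{-3/4}$ and $\varepsilon^2=\kappa\phi/(1-\phi)$. Let $n$ be large enough that $\varepsilon\le1$ and $\kappa\le1/4$.

The matrix $H$ is block diagonal, so each step moves only the block containing the pivot. We count only steps in the first block, where $H=\phi(I+\kappa\mathbf 1\mathbf 1^\top)$. Suppose this block has $m$ free subjects besides the pivot. Then $u$ equals $-\kappa/(1+\kappa m)$ on each of them, and $\mathbf 1^\top u=1/(1+\kappa m)$. In particular, the free subjects that have not yet been pivots share a common value $y$.

Fix $\delta\in(0,1/2)$. Consider a step at which all free subjects in the block have the value $y$, with $|y|\le\delta$. Sending the pivot to $\pm1$ changes each of the others by at most $2\kappa\le1/2$, so they stay free. Thus the step freezes only the pivot. The pivot's displacement has mean zero and conditional variance $1-y^2\in[1-\delta^2,1]$.

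Until it leaves $[-\delta,\delta]$, the common value is therefore a martingale with at most $n$ increments, each of conditional variance at most $\kappa^2$. By Doob's maximal inequality, it leaves this interval with probability at most $n\kappa^2/\delta^2$. If it has not left before step $k$, that step has $m=n-k$.

The coordinate sum of the block is also a martingale, so its increments are orthogonal. For $n$ large enough that $n\kappa^2<\delta^2$,
$$\mathbb E\Big(\sum_{i=1}^nz_i\Big)^2\ge(1-\delta^2)\Big(1-\frac{n\kappa^2}{\delta^2}\Big)\sum_{m=0}^{n-1}\frac1{(1+\kappa m)^2}.$$
The last sum is at least $\int_0^n(1+\kappa t)^{-2}dt=n/(1+\kappa n)$. Multiplying by $\varepsilon^2$ gives a lower bound on the imbalance in the first covariate:
$$B\ge(1-\delta^2)\Big(1-\frac{n\kappa^2}{\delta^2}\Big)\frac{\kappa n}{1+\kappa n}\cdot\frac\phi{1-\phi}.$$
As $n\to\infty$, we have $n\kappa^2\to0$ and $\kappa n\to\infty$. Letting $\delta\to0$ afterwards gives $B\ge\phi/(1-\phi)$. Since $\phi\ge2-\rho$, the claim follows. ∎

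### A.5 Proof of Theorem 4.6

A single subject with $K=\lambda\in[0,1]$ shows that $s(\lambda)\ge1$ on $[0,1]$. Define
$$h=\inf_{0\le a<1}\frac{s(a)-1}{1-a}.$$
Then $0\le h\le s(0)-1\le1$, and $s(\lambda)\ge1+h-h\lambda$ on $[0,1]$.

Now let $0\le a<1<b$. Let $\eta$ be rational with $0<\eta\le(1-a)/(b-a)$, and choose $n$ so that $\eta n$ is an integer. By the fact quoted in Appendix A.3, there is a matrix $K$ with constant diagonal whose eigenvalues are $b$, with multiplicity $\eta n$, and $a$ otherwise. Its diagonal entries equal $(1-\eta)a+\eta b\le1$, so $X=K^{1/2}$ is a valid instance. Taking traces in $\Sigma\preceq s(K)$ gives
$$1\le(1-\eta)s(a)+\eta s(b).$$
Letting $\eta$ tend to $(1-a)/(b-a)$ and rearranging,
$$\frac{1-s(b)}{b-1}\le\frac{s(a)-1}{1-a}.$$
Taking the infimum over $a$ yields $s(b)\ge1+h-hb$. This proves part 1.

For part 2, fix $\lambda>0$ and let $m$ be the smallest odd integer with $m\ge\lambda$. Take $m$ subjects, each with the scalar covariate $\sqrt{\lambda/m}\le1$. Then $K\mathbf 1=\lambda\mathbf 1$. A sum of an odd number of signs has absolute value at least one, so
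$$1\le\mathbb E(\mathbf 1^\top z)^2\le\mathbf 1^\top s(K)\mathbf 1=m\,s(\lambda).$$
We have $m=\lambda$ when $\lambda$ is an odd integer, and $m<\lambda+2$ in all cases. ∎
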